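# A short proof and a correction of the Liu–Sun convergence theorem for line search interior point methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Sun studied a line search interior point method with a fixed barrier parameter. They assume bounded iterates, bounded and uniformly positive definite Hessian approximations, and three conditions on the normal step. Their theorem states that either all limit points are KKT points, or some limit point is a Fritz-John point or an infeasible stationary point. We give a proof that uses one lemma in place of eight. For an unbounded penalty parameter we obtain their full conclusion. For a bounded one their statement needs a correction: their proof uses a componentwise property of the normal step that does not follow from the stated conditions, and without it the theorem fails on a linear program in one variable. We prove that this property is necessary and sufficient, so our argument covers every run for which their conclusion is true. The property can be dropped if the multipliers are updated by projection.

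**Key words:** nonlinear programming, interior point methods, line search, global convergence

## 1. Introduction

We are concerned with the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)\le 0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$, and with its barrier problem for a fixed $\mu>0$,

$$\min\ f(x)-\mu\sum_{i=1}^m\ln y_i\quad\text{s.t.}\quad c(x)+y=0. \tag{1.2}$$

A line search method whose steps satisfy the linearized constraints of (1.2) can stall at an infeasible, nonstationary point, as Wächter and Biegler [10] discovered. The trust region method of Byrd, Gilbert and Nocedal [4] avoids this by relaxing the linearization with a normal step and by resetting the slacks. Liu and Sun [8, 9] carried these devices over to line search methods. Later algorithms with guarantees of a similar kind include that of Curtis, Schenk and Wächter [6], recently used in [5], and that of Dai, Liu and Sun [7].

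The main result of [9] consists of Theorems 4.4 and 4.6 there. Under the hypotheses recalled in Section 2, which include no constraint qualification, it asserts one of the following:

(a) all limit points of the iterates are KKT points of (1.2);

(b) some limit point is feasible and has linearly dependent active constraint gradients (a Fritz-John point, in the terminology of [9]);

(c) some limit point is infeasible and is stationary for $\|c(x)_+\|^2$.

Outcome (a) is asserted when the penalty parameter is bounded, and (b) or (c) when it is not.

We give a short proof of this result, with one unavoidable correction. *The bounded case is false under the conditions as stated.* The proof of [9, Lemma 4.3] uses a property of the normal step, called (R) below, which those conditions do not imply. In Example 2.3 all of (a), (b) and (c) fail. We therefore prove the bounded case under (R), and show that (R) follows in turn from the asserted conclusion. The unbounded case needs no correction. We know of no other proof of the theorem and of no earlier notice of the gap.

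The proof in [9] passes through Lemmas 3.2–3.4, 3.6, 3.7, 4.2, 4.3 and 4.5. Here one monotone quantity bounds the slacks and controls the steps, and each case is then settled by passing to a limit. We need no inverse of the primal-dual matrix, no explicit bound on the accepted stepsizes, no Cauchy decrease estimate and no second derivatives.

Several ingredients are borrowed. The scaled notation follows [4, 6], and the comparison (2.8) is used in [9]. The merit function is divided by the penalty parameter in [4, 9]. Subtracting a lower bound before dividing appears in [3, Section 6.2], which adapts [1]. Our adjustment is to shift the penalty parameter as well, which absorbs the logarithms. Examining the last rejected stepsize is a textbook argument [2], and the projection of the multipliers comes from [11].

Section 2 gives the algorithm, the hypotheses and the example. Section 3 contains the convergence proof, which does not depend on the example. Section 4 applies the same proof to two variants of the algorithm.

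## 2. The algorithm and an example

Norms are Euclidean, $e$ is the vector of ones, and maxima of vectors are taken componentwise. For $z=(x,y)$ with $y>0$, put

$$r(z)=c(x)+y,\qquad \phi(z;\rho)=f(x)-\mu\sum_{i=1}^m\ln y_i+\rho\|r(z)\|.$$

At iteration $k$, let $r^k=r(z^k)$ and $A_k=\nabla c(x^k)$. Let $Y_k$, $\Lambda_k$ and $D_\lambda^k$ be the diagonal matrices of the slacks $y^k$, the multipliers $\lambda^k$ and the dual step $d_\lambda^k$. We represent a primal step $d=(d_x,d_y)$ by its scaled form $p=(d_x,Y_k^{-1}d_y)$ and write

$$J_k=[A_k^\top\ \ Y_k],\qquad h^k=(\nabla f(x^k),-\mu e),\qquad W_k=\operatorname{diag}(B_k,Y_k\Lambda_k),$$

$$\Delta_k(p)=\|r^k\|-\|r^k+J_kp\|,\qquad \psi_k(p;\rho)={h^k}^\top p+\tfrac12p^\top W_kp-\rho\Delta_k(p). \tag{2.1}$$

Here $B_k$ is a symmetric Hessian approximation. Since $\Delta_k$ is concave and vanishes at zero,

$$\Delta_k(tp)\ge t\Delta_k(p)\qquad(0\le t\le1). \tag{2.2}$$

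**Algorithm 2.1** *(The refined algorithm of Liu and Sun [9, Algorithm 4.1])*

**Step 1.** Choose $x^0$, $y^0>0$, $\rho_0>0$, $\xi,\delta\in(0,1)$, $\sigma\in(0,\frac12)$ and $0<\beta_1<1<\beta_2$. Choose $\lambda^0$ with $Y_0\lambda^0\in\mathcal N:=[\beta_1\mu,\beta_2\mu]^m$. Set $k=0$.

**Step 2.** Choose $B_k$ and a normal step $\hat p^k$, and solve

$$W_kp^k+h^k+J_k^\top(\lambda^k+d_\lambda^k)=0,\qquad J_kp^k=J_k\hat p^k. \tag{2.3}$$

**Step 3.** If $\psi_k(p^k;\rho_k)\le0$, set $\rho_{k+1}=\rho_k$. Otherwise choose $\rho_{k+1}>\rho_k$ with $\psi_k(p^k;\rho_{k+1})\le0$. Put $\pi_k={h^k}^\top p^k-\rho_{k+1}\Delta_k(p^k)$.

**Step 4.** Let $\hat\alpha_k$ be the largest $t\le1$ with $y^k+td_y^k\ge\xi y^k$. Define the reset slack $y^k(t)=\max\{y^k+td_y^k,\,-c(x^k+td_x^k)\}$ and the tests

$$\phi(z^k+td^k;\rho_{k+1})-\phi(z^k;\rho_{k+1})\le\sigma t\pi_k, \tag{2.4}$$

$$(\Lambda_k+\gamma D_\lambda^k)(y^k+td_y^k)\in\mathcal N\quad\text{for some }\gamma\in[0,1], \tag{2.5}$$

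$$(\Lambda_k+\gamma D_\lambda^k)\,y^k(t)\in\mathcal N\quad\text{for some }\gamma\in[0,1]. \tag{2.6}$$

Try $t=\hat\alpha_k,\delta\hat\alpha_k,\delta^2\hat\alpha_k,\ldots$, rejecting a value only if it fails one of the tests. Stop at a value $\alpha_k$ that passes (2.4) and (2.6).

**Step 5.** With $\gamma_k$ admissible in (2.6), set $x^{k+1}=x^k+\alpha_kd_x^k$, $y^{k+1}=y^k(\alpha_k)$ and $\lambda^{k+1}=\lambda^k+\gamma_kd_\lambda^k$. Increase $k$ and return to Step 2.

**Remark 1.** In [9] the tests are applied in stages and the largest $\gamma_k$ is preferred. Steps 4 and 5 allow these choices. As in the proofs of [9], the accepted step is understood to satisfy (2.4), and we consider runs that generate an infinite sequence.

The following assumption is in force throughout.

**Assumption 2.2** *The functions $f$ and $c$ are continuously differentiable, $\{x^k\}$ is bounded, and $\{B_k\}$ is bounded and uniformly positive definite.*

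By construction, $Y_k\lambda^k\in\mathcal N$ for all $k$, and $r^k\ge0$ for $k\ge1$. Thus $\{h^k\}$ and $\{W_k\}$ are bounded, and $W_k\succeq\nu I$ for some $\nu>0$. The last $m$ rows of the first equation in (2.3) read

$$\Lambda_kd_y^k+Y_kd_\lambda^k=\mu e-Y_k\lambda^k. \tag{2.7}$$

System (2.3) says that $p^k$ minimizes ${h^k}^\top p+\frac12p^\top W_kp$ on the set $\{p:J_kp=J_k\hat p^k\}$, where $\Delta_k$ is constant. Hence

$$\psi_k(p^k;\rho)\le\psi_k(\hat p^k;\rho)\quad\text{for every }\rho. \tag{2.8}$$

Finally, Step 3 gives

$$\pi_k\le-\tfrac\nu2\|p^k\|^2. \tag{2.9}$$

Liu and Sun draw the normal step from a set $\mathcal S_k$ of steps of the form $Mr^k$. The matrices $M$ are uniformly bounded whenever the slacks are bounded above and away from zero. The set contains the steepest descent steps $-tJ_k^\top r^k$, $0<t\le1$; see its definition in [9] and the proof of [9, Lemma 4.5]. Their conditions are as follows, where $\mathcal K$ is any infinite index set.

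**(1)** $\hat p^k\in\mathcal S_k$.

**(2)** Suppose that for every $\eta>0$ there is $\hat\eta>0$ such that each $k\in\mathcal K$ admits $p\in\mathcal S_k$ with $\|p\|\le\eta$ and $\Delta_k(p)\ge\hat\eta$. Then there is $\hat\rho>0$ with $\psi_k(\hat p^k;\hat\rho)\le0$ for all $k\in\mathcal K$.

**(3)** If the smallest singular value of $J_k$ is bounded away from zero on $\mathcal K$, then there are $\bar\eta,\tilde\eta>0$ with

$$\|\hat p^k\|\le\bar\eta\|r^k\|,\qquad\Delta_k(\hat p^k)\ge\tilde\eta\|r^k\|\qquad(k\in\mathcal K). \tag{2.10}$$

The proof of [9, Lemma 4.3], just before its equation (4.8), also uses the following property.

**(R)** For each $i$, if $r_i^k\to0$ along a subsequence, then $\liminf\,(J_k\hat p^k)_i\ge0$ along that subsequence.

There (R) is inferred from Condition (1). However, $(J_kMr^k)_i$ depends on all the components of $r^k$, so it need not be small when $r_i^k$ is. The next example shows that this affects the theorem itself.

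**Example 2.3** Apply Algorithm 2.1 to

$$\min\ x\quad\text{s.t.}\quad -x\le0,\quad 5-x\le0,$$

with $\mu=1$, $\beta_1=\delta=\frac12$, $\beta_2=\sqrt5$, $\xi=\sigma=\frac14$ and $\rho_0=60$. Start from $x^0=\frac15$, $y^0=(\frac15,1)$ and $\lambda^0=(10,2)$. Dropping the index $k$, we choose $B$ and $\hat p$ so that every iterate is rational and satisfies

$$\lambda=(10,2),\qquad \tfrac15\le x=y_1<\tfrac{\sqrt5}{10},\qquad 1-4(x-\tfrac15)\le y_2\le1. \tag{2.11}$$

At such an iterate $x<\frac9{40}$, $y_2\ge\frac9{10}$ and $r=(0,r_2)$ with $5\le r_2\le6$. Put

$$d_y=(\tfrac1{10}-x,\ \tfrac12-y_2),\qquad s=\frac{d_{y1}-d_{y2}}{y_2^2},\qquad d_x=s+d_{y1},\qquad d_\lambda=0.$$

Then $\frac14\le sy_2^2\le s\le\frac12$ and $\frac18\le d_x\le\frac25$. Choose $B=11/d_x$ and the steepest descent step

$$\hat p=-(s/r_2)J^\top r=s\,(1,0,-y_2).$$

Substitution verifies (2.3), with $Jp=J\hat p=-s\,(1,\,1+y_2^2)$. We also have $\|\hat p\|\le1$, $\Delta(\hat p)\ge sy_2^2\ge\frac14$ and $\psi(\hat p;\rho)\le13-\rho/4$. These uniform bounds give Conditions (1)–(3), and by (2.8) the penalty parameter stays at $60$.

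In Step 4, $\hat\alpha=1$ and $y(t)=(x+td_x,\ y_2+td_{y2})$. Test (2.5) always holds, and (2.6) reduces to $10(x+td_x)\le\sqrt5$, which holds for small $t$. So does (2.4), because by (2.2) the directional derivative of $\phi$ is at most $\pi_k<0$. The search therefore stops. The new $x$ is rational, so it is strictly below $\sqrt5/10$. Since $-4d_x\le d_{y2}<0$, the rest of (2.11) persists too.

The run is thus infinite and satisfies Assumption 2.2, and $x^k$ increases to some $x^*\le\sqrt5/10$. This point is infeasible, and $\|c(x)_+\|^2$ has derivative $-2(5-x^*)\ne0$ there. None of (a), (b), (c) holds. Property (R) fails because $r_1^k=0$ while $(J_k\hat p^k)_1\le-\frac14$.

## 3. Convergence analysis of Algorithm 2.1

The only lemma we need makes no demand on the normal step.

**Lemma 3.1** *The sequence $\{y^k\}$ is bounded. If $\{\rho_k\}$ is bounded, then each component of $y^k$ is bounded away from zero and $\alpha_k\|p^k\|^2\to0$.*

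**Proof.** Let $a=\rho_0/2$. For some constant $C$ we have $\phi(z^k;a)\ge a\|y^k\|-\mu m\ln\|y^k\|-C$, so $\{\phi(z^k;a)\}$ has a finite lower bound $L$. For $\rho>a$ define

$$V_k(\rho)=\frac{\phi(z^k;\rho)-L}{\rho-a}=\|r^k\|+\frac{\phi(z^k;a)-L}{\rho-a}.$$

The second form shows that $V_k(\rho)$ is at least $\|r^k\|$ and is nonincreasing in $\rho$. The slack reset cannot increase $\phi$, since it only raises $y$ and replaces $r$ by $r_+$. Hence (2.4) and (2.9) give

$$V_{k+1}(\rho_{k+1})+\frac{\sigma\nu\,\alpha_k\|p^k\|^2}{2(\rho_{k+1}-a)}\le V_k(\rho_{k+1})\le V_k(\rho_k). \tag{3.1}$$

Thus $\|r^k\|\le V_0(\rho_0)$, and $y^k=r^k-c(x^k)$ is bounded.

If $\{\rho_k\}$ is bounded, summing (3.1) gives $\alpha_k\|p^k\|^2\to0$. Moreover, $\phi(z^k;\rho_k)\le L+\rho_kV_0(\rho_0)$ is bounded above, so $\prod_iy_i^k$ is bounded away from zero. The factors are bounded above, so each is bounded away from zero. ∎

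We first treat a bounded penalty parameter. The next theorem is the corrected form of [9, Theorem 4.4].

**Theorem 3.2** *Suppose that Condition (3) holds and $\{\rho_k\}$ is bounded. If (R) holds, then $r^k\to0$ and every limit point of $\{z^k\}$ is a KKT point of (1.2). Conversely, $r^k\to0$ implies (R).*

**Proof.** Since $J_kJ_k^\top\succeq Y_k^2$, Lemma 3.1 and Condition (3) give (2.10) for all $k$. In particular $r^k\to0$ implies $J_k\hat p^k\to0$, which proves the converse.

Now assume (R). By (2.9),

$$\tfrac\nu2\|p^k\|^2\le\|h^k\|\,\|p^k\|+\rho_{k+1}\|r^k\|,$$

so $p^k$, $d^k$ and $J_k\hat p^k=J_kp^k$ are bounded. So are $\lambda^k$ and $d_\lambda^k$, by Lemma 3.1, the inclusion $Y_k\lambda^k\in\mathcal N$ and (2.7).

We claim that $p^k\to0$. Otherwise $\|p^k\|\ge\epsilon>0$ along a subsequence, to which we restrict attention. On it $\alpha_k\to0$ by Lemma 3.1, whereas $\hat\alpha_k\ge\min\{1,(1-\xi)/\|p^k\|\}$ stays away from zero. So for large $k$ the value $t=t_k=\alpha_k/\delta$ was rejected, and $t_k\to0$. We show that it passes all three tests for large $k$. The remainders below are uniform in $k$, because $\nabla f$ and $\nabla c$ are uniformly continuous on bounded sets.

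*Test (2.4).* By (2.2), its left side is

$$t\,{h^k}^\top p^k-\rho_{k+1}\Delta_k(tp^k)+o(t)\le t\pi_k+o(t).$$

This is eventually below $\sigma t\pi_k$, since $\pi_k\le-\nu\epsilon^2/2$.

*Test (2.5).* Take $\gamma=t$. By (2.7),

$$(\Lambda_k+tD_\lambda^k)(y^k+td_y^k)=(1-t)Y_k\lambda^k+t\mu e+o(t). \tag{3.2}$$

The right side is a convex combination of $Y_k\lambda^k\in\mathcal N$ and $\mu e+o(1)$. It eventually lies in $\mathcal N$, since $\mu e$ is interior to $\mathcal N$.

*Test (2.6).* The reset changes the trial slack by

$$y^k(t)-(y^k+td_y^k)=\big(-r^k-tJ_k\hat p^k\big)_++o(t).$$

If this were not $o(t)$, there would be $i$ and $\kappa>0$ with $r_i^k+t(J_k\hat p^k)_i\le-\kappa t$ infinitely often. Since $r_i^k\ge0$, along those indices $r_i^k\to0$ and $(J_k\hat p^k)_i\le-\kappa$, contrary to (R). So (3.2) also holds with $y^k(t)$ in place of $y^k+td_y^k$, and the test is passed.

This contradicts the rejection of $t_k$ and proves the claim. Now (2.10) and (2.3) give

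$$\tilde\eta\|r^k\|\le\Delta_k(\hat p^k)\le\|J_kp^k\|\to0,\qquad h^k+J_k^\top(\lambda^k+d_\lambda^k)=-W_kp^k\to0.$$

Given a limit point $z^*$, take a subsequence along which $z^k\to z^*$ and $\lambda^k+d_\lambda^k$ converges, say to $\lambda^*$. We obtain the KKT conditions

$$c(x^*)+y^*=0,\qquad\nabla f(x^*)+\nabla c(x^*)\lambda^*=0,\qquad Y_*\lambda^*=\mu e.\qquad∎$$

**Remark 2.** Under (R) the proof also yields $y^{k+1}-y^k\to0$, and hence $Y_{k+1}(\lambda^k+d_\lambda^k)\to\mu e$. If the largest admissible $\gamma_k$ is used, then eventually $\gamma_k=1$. In that case $Y_k\lambda^k\to\mu e$, and the limit points of $(z^k,\lambda^k)$ are KKT pairs.

The next theorem contains [9, Theorem 4.6] and does not use (R).

**Theorem 3.3** *Suppose that Conditions (2) and (3) hold and $\rho_k\to\infty$. Then the iterates $z^k$ with $\rho_{k+1}>\rho_k$ have a limit point. At every such limit point $z^*$, either*

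*(i) $r(z^*)=0$ and the gradients $\nabla c_i(x^*)$ with $c_i(x^*)=0$ are linearly dependent, or*

*(ii) $r(z^*)=c(x^*)_+\ne0$ and $\nabla c(x^*)\,c(x^*)_+=0$.*

**Proof.** A limit point exists by Lemma 3.1. Let $z^k\to z^*$ along a set $\mathcal K$ of indices with $\rho_{k+1}>\rho_k$, and mark limits along $\mathcal K$ by a star. For $k\in\mathcal K$, the affine function $\psi_k(p^k;\cdot)$ is positive at $\rho_k$ and nonpositive at $\rho_{k+1}$. It is therefore positive for all $\rho\le\rho_k$. By (2.8),

$$\text{for each fixed }\rho,\qquad\psi_k(\hat p^k;\rho)>0\quad\text{for all large }k\in\mathcal K. \tag{3.3}$$

*The rows of $J_*$ are dependent.* Otherwise (2.10) holds on a tail of $\mathcal K$. As $r^k$ is bounded, it gives $\psi_k(\hat p^k;\rho)\le(C-\rho\tilde\eta)\|r^k\|$ for a constant $C$ and all $\rho>0$. This contradicts (3.3).

*We have $J_*^\top r^*=0$.* Otherwise $\|r^*-tJ_*J_*^\top r^*\|^2$ has a negative derivative at $t=0$. So for some fixed $t\in(0,1]$, the bounded steps $v^k=-tJ_k^\top r^k$ have $\Delta_k(v^k)$ above a positive constant on a tail of $\mathcal K$. By (2.2), small multiples of $v^k$ satisfy the premise of Condition (2) on that tail. Its conclusion contradicts (3.3).

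The second fact says that $A_*r^*=0$ and $Y_*r^*=0$. Thus $r^*$ and $y^*$ are nonnegative and complementary, and their difference is $c(x^*)$. Hence $r^*=c(x^*)_+$, which gives (ii) if $r^*\ne0$.

If $r^*=0$, the first fact provides $w\ne0$ with $A_*w=0$ and $Y_*w=0$. Since $y^*=-c(x^*)$, the vector $w$ is supported on the active constraints. This gives (i). ∎

## 4. Two variants of Algorithm 2.1

Property (R) was needed only because the multipliers can force the rejection of a primal step. The safeguard of [11] removes that possibility.

**Algorithm 4.1** *(Algorithm 2.1 with projected multipliers)*

**Step 4′.** Let $\alpha_k$ be the first of $\hat\alpha_k,\delta\hat\alpha_k,\ldots$ that passes (2.4).

**Step 5′.** Update $x$ and $y$ as before. Let $\lambda_i^{k+1}$ be the projection of $(\lambda^k+d_\lambda^k)_i$ onto the interval $[\beta_1\mu/y_i^{k+1},\ \beta_2\mu/y_i^{k+1}]$.

The remaining steps are unchanged.

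**Corollary 4.2** *Let an infinite run of Algorithm 4.1 satisfy Assumption 2.2 and Conditions (2) and (3). If $\{\rho_k\}$ is bounded, then $r^k\to0$ and (a) holds. Otherwise (b) or (c) holds.*

**Proof.** We still have $Y_k\lambda^k\in\mathcal N$, so Lemma 3.1 and Theorem 3.3 hold with the same proofs. In the proof of Theorem 3.2 only test (2.4) remains to be checked, and that check does not use (R). ∎

The basic algorithm of Liu and Sun [9, Algorithm 2.1] has neither a relaxation nor a reset. It is obtained from our Algorithm 2.1 by taking

$$\hat p^k=-J_k^\top(J_kJ_k^\top)^{-1}r^k,\qquad y^k(t)=y^k+td_y^k.$$

Its convergence theorem [9, Theorem 3.8] follows as well.

**Corollary 4.3** *Let an infinite run of the basic algorithm satisfy Assumption 2.2. Then $\{y^k\}$ is bounded. If $\{\rho_k\}$ is bounded, the slacks stay away from zero and (a) holds. Otherwise some limit point $z^*$ has a zero slack component, and either $r(z^*)\ne0$ or the active gradients at $x^*$ are linearly dependent.*

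**Proof.** Lemma 3.1 is unchanged. Condition (3) holds because $\Delta_k(\hat p^k)=\|r^k\|$ and $\|\hat p^k\|\le\|r^k\|/\sigma_{\min}(J_k)$. Tests (2.5) and (2.6) coincide, so the proof of Theorem 3.2 applies without (R).

If $\rho_k\to\infty$, the proof of Theorem 3.3 shows from Condition (3) alone that $J_*=[A_*^\top\ \ Y_*]$ has dependent rows. Hence $Y_*$ is singular. If $r^*=0$, the last paragraph of that proof gives the dependence of the active gradients. ∎

To sum up, the convergence theorems of [9] follow from the monotonicity (3.1) and two limiting arguments. For the refined algorithm with a bounded penalty parameter, property (R) is exactly what must be added to the stated hypotheses. With projected multipliers, nothing needs to be added.
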